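# Only the Wide Layers Before the First Bottleneck Count for the Uniform Approximation Rate of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Narrow ReLU networks of depth $L$ approximate Lipschitz functions on $[0,1]^d$ at the rate $L^{-2/d}$. The standard $L^p$ constructions squeeze the input into one number early on, while the uniform ones carry all $d$ coordinates to the end. We ask when a network can afford to drop them. For bounded width, we prove that the optimal uniform rate is $K^{-2/d}$, where $K$ is the number of layers wider than $d$ that precede the first layer narrower than $d$. Layers of width exactly $d$ cannot improve this rate. Neither can anything after the narrow layer, even an arbitrary function. We then determine how much of the cube an early bottleneck of $m<d$ neurons must give up. With only $\mathcal O(\log L)$ layers before it, the rate $L^{-2/d}$ is attained outside an arbitrarily thin neighborhood of a set of codimension $\lceil m/2\rceil$. This codimension cannot be increased.

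## 1. Introduction and Main Results

Uniform approximation on $[0,1]^d$ by deep ReLU networks requires width $d+1$ (Hanin & Sellke, 2017). At a sufficiently large fixed width and depth $L$, the optimal error for Lipschitz functions has order $L^{-2/d}$ (Yarotsky, 2018). Liu & Chen (2024) brought the two results close together. They obtain $L^{-2/d}$ in $L^p$ at width $\max\{d+1,5\}$, and $L^{-2/(d+1)}$ uniformly at width $d+11$.

Their two networks have different shapes. The $L^p$ network is a funnel. After $\mathcal O(L^{1/d})$ layers it has reduced the input to a scalar, and the remaining layers have width 5. It is inaccurate on a thin "trifling region" around the walls of a grid. The uniform network instead reserves $d$ "source channels" for the input in every layer. This suggests a question.

*How early can a network drop its source channels, and if it drops them early, how small can the trifling region be?*

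Existing lower bounds do not answer it. An interior bottleneck is compatible with universality, since it can carry the answer itself. VC-dimension bounds count all layers, on both sides of the bottleneck. The Borsuk–Ulam theorem says that a bottleneck confuses some inputs, but the network may choose to confuse inputs at which the target agrees.

*Table 1. Approximation of Lipschitz functions by ReLU networks of bounded width and depth $\mathcal O(L)$.*

| Reference | Architecture | Where the error is measured | Error |
|---|---|---|---|
| Hanin & Sellke (2017) | all widths at most $d$ | everywhere | $\Theta(1)$ |
| Yarotsky (2018) | width $2d+10$ | everywhere | $\Theta(L^{-2/d})$ |
| Liu & Chen (2024) | scalar code after $\mathcal O(L^{1/d})$ layers | away from a set of codimension 1 | $\mathcal O(L^{-2/d})$ |
| Theorem 1.1 | best with effective depth $K$ | everywhere | $\Theta(K^{-2/d})$ |
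| Theorem 1.2 | $m$ neurons after $\mathcal O(\log L)$ layers | away from a set of codimension $\lceil m/2\rceil$ (optimal) | $\mathcal O(L^{-2/d})$ |

**Motivation: why the shape matters.** Approximation rates are usually stated in terms of maximal width and total depth. Tapered networks, encoder–decoder networks and networks with a low-rank weight matrix are poorly described by these two numbers. We show that in the uniform norm, almost all of their depth may be unusable.

### 1.1. Main Results and Contributions

Throughout, $d\ge2$ and $I=[0,1]^d$. Let $\mathcal F^1$ be the set of 1-Lipschitz functions $I\to[-1,1]$, and let $\omega_f$ be the modulus of continuity of $f$.

A layer is *wide* if it has more than $d$ neurons, and a *bottleneck* if it has fewer than $d$. The scalar output counts as a bottleneck. The *effective depth* of a network is the number of wide layers before its first bottleneck.

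**Theorem 1.1.** *Fix $N>d$. There is $c=c(d,N)>0$ such that for every $K\ge0$ some $f\in\mathcal F^1$ satisfies*
$$\|f-\rho\|_{L^\infty(I)}\ge c\,(K+1)^{-2/d}$$
*for every ReLU network $\rho$ that has effective depth at most $K$ and width at most $N$ before its first bottleneck. The total depth, and the widths after that bottleneck, are unrestricted.*

For $N\ge 2d+10$, Yarotsky's network of depth $K$ attains this order.

To measure trifling regions we use the Hausdorff content $\mathcal H^\alpha_\infty(E)$, the infimum of $\sum_j t_j^\alpha$ over countable covers of $E$ by balls of radii $t_j$. Ignoring a set of small content means ignoring small volume when $\alpha=d$, and ignoring nothing when $\alpha=0$. Thus $\alpha$ interpolates between the $L^p$ and uniform settings. In a composition $g\circ\Phi$ we call $\Phi$ the *encoder* and $g$ the *decoder*.

**Theorem 1.2.** *Let $1\le m<d$ and $\kappa=\lceil m/2\rceil$.*

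*(i) Fix $N>d$. There is $c=c(d,N)>0$ such that for every $K\ge0$ some $f\in\mathcal F^1$ satisfies*
$$\mathcal H^{d-\kappa}_\infty\big(\{x\in I:|f(x)-g(\Phi(x))|\ge c(K+1)^{-2/d}\}\big)\ge c$$
*for every ReLU network $\Phi:I\to\mathbb R^m$ of width $N$ and depth $K$, and every function $g:\mathbb R^m\to\mathbb R$.*

*(ii) There is $C=C(d)$ with the following property. Given $L\ge2$, $\alpha>d-\kappa$ and $\eta>0$, there are a set $\Omega$ with $\mathcal H^\alpha_\infty(\Omega)<\eta$ and a ReLU network $\Phi:I\to\mathbb R^m$ of width $d+3$ and depth at most $C\log L$. For every $f\in C(I)$, some ReLU network $g$ of width at most $C$ and depth at most $CL$ satisfies*
$$|f-g\circ\Phi|\le C\,\omega_f(L^{-2/d})\quad\text{on } I\setminus\Omega .$$

Both lower bounds follow from Theorem 3.1, which is proved in Appendices B and C. The construction is in Appendix D. The contributions are these.

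▷ Theorem 1.1 contains both classical lower bounds. The case $K=0$ gives the non-universality of width $d$, and the case in which all layers are wide gives the bound $L^{-2/d}$. Theorem 3.1 extends it to growing width and all orders of smoothness.

▷ At bounded width, the rate $L^{-2/d}$ needs $\Theta(L)$ layers before the first bottleneck in the uniform norm, and $\Theta(\log L)$ in $L^p$ (Section 3.3).

▷ Theorem 1.2 locates the transition between these regimes exactly, including the endpoint. One more unit of codimension costs two more bottleneck neurons. In particular, two neurons do no better than one.

## 2. Related Work

### 2.1. Minimum Width

Hanin & Sellke (2017) proved that ReLU networks of width $d$ are not uniformly universal. Johnson (2019) treated other activations, and Yang (2025) gave a proof by topological degree. In $L^p$ on the cube, width $d$ suffices (Kim et al., 2024). These lower bounds assume that every hidden layer is narrow.

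**Approaches.** Hanin and Sellke use the fact that a $d\times d$ ReLU layer is either invertible and affine near a point, or constant along a ray from it. We use the same fact. The additional difficulty is that earlier wide layers may have folded the input in an arbitrary way.

### 2.2. Approximation Rate

Optimal rates are due to Yarotsky (2018) at fixed width, Shen et al. (2022) jointly in width and depth, and Siegel (2023) for Sobolev and Besov classes.

**Optimality.** The matching lower bounds count sign patterns of networks at finitely many fixed inputs (Bartlett et al., 2019). This fails for an arbitrary decoder, since one linear functional followed by a lookup table interpolates any finite data. We count patterns of *collisions* instead. They involve an existential quantifier over inputs. Goldberg & Jerrum (1995) handle quantifiers by elimination, but a direct application pays for every conceivable activation pattern. We avoid that loss by adapting the perturbation argument of Warren (1968) and Pollack & Roy (1993).

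### 2.3. Bottlenecks

Scalar encoders appear in many $L^p$ constructions, including Park et al. (2021), Liu & Chen (2024) and Hernandez & Zuazua (2026). Encoders of logarithmic depth appear in Vardi et al. (2022) and Siegel (2023), so the case $m=1$ of Theorem 1.2(ii) is essentially known. Kvalheim & Sontag (2024) contrast uniform reconstruction by autoencoders with reconstruction outside a set of small measure. There the whole input must be recovered. Here only a scalar is needed, and the encoder may depend on it. We know of no earlier sharp rate in this setting.

## 3. Theoretical Results and Proof Ideas

For $s=k+\beta$ with integer $k\ge0$ and $0<\beta\le1$, let $\mathcal F^s$ be the Hölder ball: derivatives of order at most $k$ are bounded by 1, and those of order $k$ are $\beta$-Hölder with constant 1. For $N>d$ and $K\ge0$ put
$$D=N^2(K+1)^2\min\{N,\ \log(N(K+1))\},\qquad \varepsilon=D^{-1/d}.$$
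Up to a constant, $D$ is the bound of Bartlett et al. (2019) on the VC dimension at width $N$ and depth $K+1$.

**Theorem 3.1.** *For $s>0$ there is $c=c(d,s)>0$ such that the following hold for all $N>d$ and $K\ge0$.*

*(i) Some $f\in\mathcal F^s$ satisfies $\sup_I|f-g\circ\Phi|\ge c\varepsilon^s$ for every function $g$ and every ReLU network $\Phi:I\to\mathbb R^{d-1}$ of any depth that has width at most $N$ and at most $K$ wide layers.*

*(ii) Let $1\le m<d$ and $\kappa=\lceil m/2\rceil$. Some $f\in\mathcal F^s$ has the following property. For every function $g$ and every ReLU network $\Phi:I\to\mathbb R^m$ of width $N$ and depth $K$, each cover of $\{|f-g\circ\Phi|\ge c\varepsilon^s\}$ by countably many balls of radii $t_j$ satisfies*
$$\sum_j t_j^{\,d-\kappa}(t_j+\varepsilon)^\kappa\ge c .$$

Theorem 1.1 is (i) with $s=1$ and $\Phi$ the preactivation of the first bottleneck, padded with zeros. Theorem 1.2(i) follows from (ii), because either some $t_j>1$ or all $t_j+\varepsilon\le2$.

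Part (ii) also shows that a funnel can gain in $L^p$ only by becoming steep.

**Corollary 3.2.** *Take $s=1$ and $f,\Phi,g$ as in Theorem 3.1(ii). If $g\circ\Phi$ is $\Lambda$-Lipschitz with $\Lambda\ge1$, then for $1\le p<\infty$,*
$$\|f-g\circ\Phi\|_{L^p(I)}\ge c(d)\,\varepsilon\,\Lambda^{-\kappa/p}.$$

### 3.1. Proof Ideas: Uniform Norm

**Step 1. Every small cube has a collision.** Divide $I$ into $n$ cubes, and put one of $2d$ tilted peaks in each. In every cube the bottleneck identifies two well-separated points. This rules out at least one of the peaks, whatever the decoder does.

**Step 2. Layers of width $d$ can be removed.** Until its first collision, a map into $\mathbb R^d$ wraps the foot of a peak around its top. A $d\times d$ layer that clipped the top would identify it with the foot. So these layers act affinely on the top until the first collision, which is therefore already visible in a network with at most $2K+1$ layers.

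**Step 3. Collision patterns are few.** Fix $C_0$. Call $Z\subset\mathbb R^d\times\mathbb R^d$ *simple* if it is a union of at most $C_0$ compact polytopes, each given by at most $C_0$ linear inequalities. A map $h$ *collides on* $Z$ if $h(x)=h(y)$ for some $(x,y)\in Z$. Write $h_l$ for the map from the input of a network to its $l$-th layer. Its *collision pattern* on $Z_1,\dots,Z_T$ is the set of pairs $(l,t)$ such that $h_l$ collides on $Z_t$.

**Proposition 3.3.** *On $T\ge D$ simple sets, the networks with $2K+1$ ReLU layers of width $N$ have at most $(eT/D)^{CD}$ collision patterns, where $C=C(d,C_0)$.*

The proof is in Appendix E. Each pattern serves at most $(2d-1)^n$ of the $(2d)^n$ targets, so serving them all forces $n=\mathcal O(D)$.

### 3.2. Proof Ideas: The Trifling Region

Collisions are forced on sets of about half the dimension of the bottleneck. The next lemma is a form of the classical van Kampen–Flores theorem (see Matoušek, 2003). Appendix C.2 includes the standard proof in coordinates.

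**Lemma 3.4.** *Let $1\le m<d$. There are $\gamma>0$ and a finite union $X\subset[-1,1]^d$ of $\lceil m/2\rceil$-dimensional simplices such that every continuous map $X\to\mathbb R^m$ identifies two points at maximum-norm distance at least $\gamma$.*

For $m=1$ the set $X$ is a tripod, and for $m=2$ it is the graph $K_{3,3}$. Counting shows that the set of large errors meets a fixed fraction of all translates of a small copy of $X$. That gives the lower bound on its content.

For the construction, round each coordinate with a continuous staircase. Away from a set of codimension $\kappa$, at most $\kappa-1$ rounded coordinates fail to be integers. Such a vector can be recovered from $2\kappa-1\le m$ linear measurements, and a small ReLU network can do the recovery.

### 3.3. Optimality

Suppose an architecture has $K$ consecutive layers of width $N$ before its first bottleneck. Then it realizes every network of width $N$ and depth $K$ on $I$: earlier layers copy the input, and later layers forward the output plus a constant. Known upper bounds therefore match Theorem 3.1(i) in these cases.

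- For $s=1$ and fixed $N\ge2d+10$, the error is $\mathcal O(K^{-2/d})$ (Yarotsky, 2018).
- For all $s$ and fixed $N\ge25d+31$, it is $\mathcal O(K^{-2s/d})$ (Siegel, 2023).
- For $s=1$ and $N,K\ge C(d)$, it is $\mathcal O((N^2K^2\log N)^{-1/d})$ (Shen et al., 2022). This matches whenever $K$ is at most polynomial in $N$.

The construction for Theorem 1.2(ii) also gives the rate $L^{-2/d}$ in $L^p$ for $p<\infty$. Its logarithmic encoder depth is necessary.

**Proposition 3.5.** *Let $f(x)=\|x\|_2^2/(2d)$. For every ReLU network $\Phi:I\to\mathbb R^{d-1}$ of width $N$ and depth $K$, and every Borel function $g$, we have $\|f-g\circ\Phi\|_{L^1(I)}\ge c(d)\,8^{-NK}$.*

## 4. Concluding Remarks and Discussion

**Low-rank weight matrices.** A matrix of rank below $d$ factors through $\mathbb R^{d-1}$. It therefore acts as a bottleneck in Theorem 3.1, however wide the adjacent layers are.

**Other activation functions.** A LeakyReLU neuron is a combination of two ReLU neurons. Both lower bounds thus hold for LeakyReLU if $K$ counts all layers before the bottleneck. Discarding the layers of width $d$ uses the flat half of ReLU, and we do not claim it for other activations.

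**What remains open.** Theorem 1.1 is sharp for the class of architectures with a given effective depth. It is also sharp for each architecture in which a fixed fraction of those layers are consecutive and have width at least $2d+10$. We have not determined the rate when the wide layers come in short runs separated by layers of width $d$. We also do not know the sharp dependence on $\Lambda$ in Corollary 3.2.

## A. Preliminaries and Notations

### A.1. Notations

We write $|u|$ for the maximum norm and $\sigma(t)=t_+$. Balls and Lipschitz constants are Euclidean. Constants $c,C>0$ depend only on $d$ and $s$ unless stated otherwise.

A network has layers $h_0(x)=x$ and $h_l=\sigma(A_lh_{l-1}+b_l)$, followed by an affine output. Its depth is the number of hidden layers. Adding zero neurons, or appending layers that copy the last one, creates no new collisions. In the lower bounds we regard the output of $\Phi$ as one more ReLU layer. This is allowed because $I$ is compact: add a large constant to $\Phi$ and subtract it inside $g$.

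### A.2. Known Results

**Borsuk–Ulam** (Matoušek, 2003). An odd continuous map $S^k\to\mathbb R^k$ has a zero. An odd continuous map $S^{k-1}\to\mathbb R^k\setminus\{0\}$ is not null-homotopic.

**Milnor (1964).** The common zero set in $\mathbb R^W$ of polynomials of degree at most $\Delta$, where $\Delta\ge1$, has at most $(2\Delta)^W$ connected components.

**Yarotsky (2018).** For $f\in C(I)$ and $L\ge1$, some ReLU network of width $2d+10$ and depth at most $CL$ has uniform error at most $C\omega_f(L^{-2/d})$.

### A.3. The Grid for the Lower Bounds

Divide $I$ into $n=M^d$ equal cubes with centers $x_i$, where $M=\lceil(C_1D)^{1/d}\rceil$. Put $r=1/(10M)$. In the local coordinate $u=(x-x_i)/r$, the $i$-th cube is $\{|u|\le5\}$.

We will use between $n$ and $2dn$ simple sets, with $C_0$ depending only on $d$. By Proposition 3.3, we can fix $C_1=C_1(d)$ so large that the number $\Pi$ of collision patterns satisfies
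$$\Pi\le(2den/D)^{CD}\le\tfrac12\,e^{n/(2d^2)}.\tag{1}$$
Then $r\asymp\varepsilon$ and $nr^d=10^{-d}$.

If the functions $\psi_i$ come from a fixed finite set of smooth functions supported in $\{|u|<5\}$, then the usual scaling of disjoint bumps gives
$$c\,r^s\sum_i\psi_i\big((x-x_i)/r\big)\in\mathcal F^s.\tag{2}$$

## B. Proof of (i) of Theorem 3.1

**Step 1: The targets.** For $v\in\mathcal V=\{\pm e_1,\dots,\pm e_d\}$ define
$$\phi_v(u)=\big(2-|u|+\tfrac12\langle v,u\rangle\big)_+ .$$
With $Q=[-1,1]^d$, we have
$$\phi_v(0)=2,\qquad \phi_v\ge\tfrac12\text{ on }Q,\qquad \phi_v\le\tfrac32\text{ for }|u|\ge1,\qquad \phi_v=0\text{ for }|u|\ge4.\tag{3}$$
The sets $Z_v=\{(u,u')\in Q^2:|\phi_v(u)-\phi_v(u')|\ge\frac12\}$ are simple, and
$$u,u'\in Q,\quad |u-u'|\ge1\quad\Longrightarrow\quad(u,u')\in\textstyle\bigcup_vZ_v.\tag{4}$$
Indeed, if $|u_a-u_a'|\ge1$, the two values of $\phi_v(u)-\phi_v(u')$ for $v=\pm e_a$ differ by at least 1. Let $Z_{i,v}$ be the copy of $Z_v$ in cube $i$.

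For $\mathbf v\in\mathcal V^n$ let $F_{\mathbf v}(x)=\sum_i\phi_{v_i}((x-x_i)/r)$. Suppose $\Phi$ and $g$ are as in the theorem and $\sup_I|F_{\mathbf v}-g\circ\Phi|<\frac14$. Inputs identified by a layer receive the same output, so every layer satisfies
$$h_l(x)=h_l(y)\quad\Longrightarrow\quad|F_{\mathbf v}(x)-F_{\mathbf v}(y)|<\tfrac12.\tag{5}$$

**Step 2: The reduced network.** Pad every hidden layer of $\Phi$ to at least $d$ neurons. Call layer $l$ *square* if $A_l$ is $d\times d$. Every other layer is wide, follows a wide layer, or is the output layer with $d-1$ neurons. So at most $2K+1$ layers are not square.

Delete the activation from each square layer, and merge the resulting affine maps into the next non-square layer. After padding, this *reduced network* has $2K+1$ ReLU layers of width $N$.

**Step 3: Square layers up to the first collision.** Fix a cube $i$ and work in its local coordinates. Let $l^*$ be the first layer of $\Phi$ that collides on $\bigcup_vZ_v$. It exists by (4), since the Borsuk–Ulam theorem gives $u\in\partial Q$ with $\Phi(u)=\Phi(-u)$.

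*Claim. If $l\le l^*$ is square, then $A_l$ is invertible and $h_l=A_lh_{l-1}+b_l$ on $Q$.*

Put $\Psi=h_{l-1}$, which takes values in $\mathbb R^d$, and fix $w\in Q$. Consider three homotopies of maps of the variable $u\in\partial Q$:
$$\begin{aligned}
&\Psi(u)-\Psi(-tu), && t\text{ from }1\text{ to }0,\\
&\Psi(tu)-\Psi(0), && t\text{ from }1\text{ to }4,\\
&\Psi(4u)-\Psi(tw), && t\text{ from }0\text{ to }1.
\end{aligned}$$
The first never vanishes, by (4) and $l-1<l^*$. The other two never vanish, by (3) and (5). The initial map is odd. Hence the final map $u\mapsto\Psi(4u)-\Psi(w)$ is not null-homotopic in $\mathbb R^d\setminus\{0\}$. The complement of a closed ray is contractible, so every ray from $\Psi(w)$ contains a point $\Psi(4u)$ with $u\in\partial Q$.

If $A_l$ is singular, the layer map $z\mapsto\sigma(A_lz+b_l)$ is constant on a ray from $\Psi(w)$ in a kernel direction. If $A_l$ is invertible and the $a$-th preactivation at $\Psi(w)$ is nonpositive, it is constant on the ray in direction $-A_l^{-1}e_a$. Either case gives $h_l(w)=h_l(4u)$ for some $u\in\partial Q$, which contradicts (3) and (5). This proves the claim.

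An invertible affine map creates no collision, so $l^*$ is not square. By the claim, the non-square layers up to $l^*$ agree on $Q$ with the corresponding layers of the reduced network. Thus the first layer of the reduced network that collides on $\bigcup_vZ_v$ equals $h_{l^*}$ on $Q$.

**Step 4: Counting.** Order $\mathcal V$, and let $v_i^*$ be the first $v$ for which that layer collides on $Z_{i,v}$. By (5), $v_i\ne v_i^*$ for every $i$. The vector $(v_i^*)_i$ is determined by the collision pattern of the reduced network on the sets $Z_{i,v}$.

By (1), the number of targets that can be approximated with error below $\frac14$ is therefore at most
$$\Pi\,(2d-1)^n\le\Pi\,e^{-n/(2d)}(2d)^n<(2d)^n.$$
Hence some $F_{\mathbf v}$ is at distance at least $\frac14$ from every admissible $g\circ\Phi$.

**Step 5: Smoothing.** Replace each $\phi_v$ by a smooth function within $\frac18$ of it and supported in $\{|u|<5\}$. The distance remains at least $\frac18$. The admissible functions are closed under scalar multiplication, so (2) gives $f\in\mathcal F^s$ at distance at least $cr^s/8\ge c'\varepsilon^s$. □

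## C. Proof of (ii) of Theorem 3.1

### C.1. Proof Given Lemma 3.4

Take $X$ and $\gamma$ from the lemma. For $a=1,\dots,d$ let $\psi_a$ be smooth, supported in $\{|u|<5\}$, and equal to $u_a$ for $|u|\le2$. For $\mathbf a\in\{1,\dots,d\}^n$ put
$$F_{\mathbf a}(x)=\sum_i\psi_{a_i}\big((x-x_i)/r\big).$$

**Step 1: One shift.** For $\xi\in[-1,1]^d$ define
$$X_{i,\xi}=x_i+r(\xi+X),\qquad Z^\xi_{i,a}=\{(x,y)\in X_{i,\xi}^2:\ \langle x-y,e_a\rangle\ge\gamma r\}.$$
The sets $Z^\xi_{i,a}$ are simple. By the lemma, for each $i$ the encoder $\Phi$ collides on some $Z^\xi_{i,a}$. Let $a_i^*(\Phi,\xi)$ be the least such $a$. For fixed $\xi$, the vector $(a_i^*)_i$ takes at most $\Pi$ values as $\Phi$ varies.

Call $\mathbf a$ *hard for* $\xi$ if, for every $\Phi$, we have $a_i=a_i^*(\Phi,\xi)$ for at least $n/(2d)$ indices $i$. By Hoeffding's inequality, a uniformly random $\mathbf a$ agrees with a given vector in fewer than $n/(2d)$ places with probability at most $e^{-n/(2d^2)}$. By (1), at least half of all $\mathbf a$ are hard for $\xi$.

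**Step 2: Averaging over shifts.** For each $\mathbf a$, the shifts for which it is hard form a semialgebraic, hence measurable, set. So some $\mathbf a$ is hard for a set $\Xi$ of shifts of volume at least $2^{d-1}$. Fix this $\mathbf a$.

Given $\Phi$ and $g$, let $E=\{|F_{\mathbf a}-g\circ\Phi|\ge\gamma/2\}$. If $a_i=a_i^*(\Phi,\xi)$, two points of $X_{i,\xi}$ have the same output while their target values differ by at least $\gamma$. Then $E$ meets $X_{i,\xi}$.

Let balls $B_j$ of radii $t_j$ cover $E$. For each $\xi\in\Xi$, at least $n/(2d)$ of the points $x_i+r\xi$ lie in $\bigcup_j(B_j-rX)$. Points with different $i$ lie in different cubes, so integration over $\Xi$ gives
$$\sum_j\operatorname{vol}(B_j-rX)\ge 2^{d-1}r^d\,\frac n{2d}\ge c.$$
Each $B_j-rX$ is the $t_j$-neighborhood of boundedly many $\kappa$-simplices of diameter at most $Cr$. Its volume is at most $Ct_j^{d-\kappa}(t_j+r)^\kappa$. Since $r\asymp\varepsilon$, scaling $F_{\mathbf a}$ as in (2) finishes the proof. □

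### C.2. Proof of Lemma 3.4

Take $\lfloor m/2\rfloor+1$ groups of three points, and one more group with a single point if $m$ is odd. There are $\lceil m/2\rceil+1$ groups. Place the points in $[-1,1]^d$ so that any $d+1$ or fewer are affinely independent.

A *face* is the convex hull of a nonempty set with at most one point from each group. Let $X$ be the union of the faces. Two faces without a common vertex use at most $m+2\le d+1$ points, so they are disjoint. Let $\gamma>0$ be the least distance between two such faces.

Let $V$ be the space of real weightings of the points that sum to zero on each triple. It has dimension $m+2$. For $w\in V$, obtain $z=z(w)$ by subtracting from each triple its median. This map is odd and continuous, and vanishes only at $0$. The positive and negative parts $z_+$ and $z_-$ have disjoint supports, each with at most one point per group.

Let $\Psi:X\to\mathbb R^m$ be continuous. For a nonzero, nonnegative weighting $y$ with at most one point per group in its support, let $\bar y\in X$ be its weighted barycenter. Put $H(y)=\|y\|_1\,(1,\Psi(\bar y))$ and $H(0)=0$. Then $w\mapsto H(z_+)-H(z_-)$ is an odd continuous map from the unit sphere $S^{m+1}$ of $V$ to $\mathbb R^{m+1}$.

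At a zero of this map, $\|z_+\|_1=\|z_-\|_1>0$ and $\Psi(\bar z_+)=\Psi(\bar z_-)$. The two barycenters lie in faces without a common vertex. □

### C.3. Proof of Corollary 3.2

Let $c_1\le1$ be the constant in Theorem 3.1(ii). Put $E=\{|f-g\circ\Phi|\ge c_1\varepsilon\}$ and $t=c_1\varepsilon/(2\Lambda)$. Choose a maximal $t$-separated subset of $E$, with $P$ points. The balls of radius $t$ about them cover $E$, so $P\ge c\,t^{\kappa-d}\varepsilon^{-\kappa}$.

The open balls of radius $t/2$ are disjoint. On their intersections with $I$ the error is at least $c_1\varepsilon/2$, because it is $2\Lambda$-Lipschitz. These intersections have total volume at least $cPt^d\ge c'\Lambda^{-\kappa}$. Integrating proves the corollary. □

## D. Proof of (ii) of Theorem 1.2

### D.1. Construction Details

In this appendix $M$ is a power of two with $L^{2/d}\le M<2L^{2/d}$, so $M\le2L$. For $0<\delta<\frac14$, let $\Omega$ be the set of $x\in I$ for which at least $\kappa$ of the numbers $Mx_a$ are within $\delta$ of $\mathbb Z+\frac12$. It is covered by $C(d,M)\,\delta^{\kappa-d}$ balls of radius $\delta$. Hence $\mathcal H^\alpha_\infty(\Omega)<\eta$ for small $\delta$.

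**Stage 1: Rounding.** Define
$$w(t)=\operatorname{dist}(t,\mathbb Z),\qquad v(t)=w(t+\tfrac14)-\tfrac14,$$
$$\zeta(t)=t-\max\{-w(t),\ \min\{w(t),\ v(t)/\delta\}\}.$$
The subtracted term is odd and 1-periodic. It equals $t$ on $[0,\frac12-\delta]$, where $w=t$ and $v=\min\{t,\frac12-t\}$. So $\zeta(t)$ is an integer unless $t$ is within $\delta$ of $\mathbb Z+\frac12$. Also $|\zeta(t)-t|\le w(t)\le\frac12$, so $\zeta$ maps $[0,M]$ into itself.

On $[0,2M]$ we compute $w$ by repeated folding (Telgarsky, 2016). The maps $t\mapsto|t-2^k|$, for $k=\log_2M,\dots,0$, preserve $w$ and bring $t$ into $[0,1]$. There $w=\frac12-|t-\frac12|$. Each fold uses two neurons. Keep $w(t)$ in a third neuron while computing $v(t)$, and finish with
$$\zeta=t+w-\sigma(v/\delta+w)+\sigma(v/\delta-w).$$
Treating the coordinates in turn computes $y(x)=(\zeta(Mx_a))_{a\le d}$ with width $d+3$ and depth $\mathcal O(\log L)$.

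For $S\subset\{1,\dots,d\}$ with $|S|=\kappa-1$, put
$$Y_S=\{y\in\mathbb R^d:\ y_a\in\{0,\dots,M\}\text{ for all }a\notin S\},\qquad Y=\bigcup_SY_S.$$
Then $y(x)\in Y\cap[0,M]^d$ for $x\notin\Omega$.

**Stage 2: The bottleneck.** We combine positional encoding with the Vandermonde matrix familiar from sparse recovery. Let $B=8Md^d$, and let $\Gamma$ be the $m\times d$ matrix with columns $B^a(1,a,\dots,a^{m-1})^T$. Set $\Phi(x)=\Gamma y(x)$.

For $U\subset\{1,\dots,d\}$ with $|U|<m$, put $\beta^U_a=B^a\prod_{j\in U}(a-j)$. The vector $\beta^U$ lies in the row space of $\Gamma$ and vanishes on $U$. For $a\notin U$,
$$M\sum_{j<a}|\beta^U_j|\le2Md^dB^{a-1}\le\tfrac14|\beta^U_a|.\tag{6}$$

The map $\Gamma$ is injective on $Y$. To see this, let $y\in Y_S$ and $y'\in Y_{S'}$ have the same image, and put $U=S\cup S'$. Then $|U|\le2\kappa-2<m$, so
$$\sum_{a\notin U}\beta^U_a(y_a-y_a')=0.$$
The differences are integers in $[-M,M]$, so they all vanish by (6). The columns of $\Gamma$ indexed by $U$ are independent, so $y=y'$.

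**Stage 3: A left inverse.** Let $\mathrm{rd}$ be a continuous piecewise linear function with $\mathcal O(M)$ pieces that equals $k$ on $[k-\frac14,k+\frac14]$ for $k=0,\dots,M$. For each $S$, define $G_S(z)=\hat y$ as follows.

1. Set $R=\ell_S(z)$, where the linear functional $\ell_S$ satisfies $\ell_S(\Gamma y)=\langle\beta^S,y\rangle$.
2. For $a\notin S$ in decreasing order, set $\hat y_a=\mathrm{rd}(R/\beta^S_a)$ and subtract $\beta^S_a\hat y_a$ from $R$.
3. Obtain $(\hat y_a)_{a\in S}$ by applying a fixed left inverse of the corresponding columns of $\Gamma$ to $z-\sum_{a\notin S}\hat y_a\Gamma e_a$.

By (6), $G_S(\Gamma y)=y$ for $y\in Y_S$. To select a correct candidate, define the penalty
$$p_S(z)=\|\Gamma G_S(z)-z\|_1+\sum_{a\notin S}\operatorname{dist}\big(G_S(z)_a,\{0,\dots,M\}\big).$$
We have $p_S(\Gamma y)=0$ for $y\in Y_S$. Conversely, if $y\in Y$ and $p_S(\Gamma y)=0$, then $G_S(\Gamma y)=y$ by injectivity.

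Triangulate the compact polyhedron $Y\cap[0,M]^d$ so that all the functions $p_S(\Gamma y)$ and $\|G_S(\Gamma y)-y\|_1$ are affine on each simplex. Comparing them at the finitely many vertices gives $\lambda>0$ with
$$\|G_S(\Gamma y)-y\|_1\le\lambda\,p_S(\Gamma y)$$
on this polyhedron, for every $S$. Therefore the map $G$ with coordinates
$$G(z)_a=\max_S\big(G_S(z)_a-\lambda p_S(z)\big)$$
satisfies $G(\Gamma y)=y$ on $Y\cap[0,M]^d$.

The map $G$ uses a bounded number of affine maps, maxima, and univariate piecewise linear functions with $\mathcal O(M)$ pieces. Each of the last is an affine function plus $\mathcal O(M)$ ReLU terms, which can be added one per layer. So on the compact set $\Gamma[0,M]^d$, the map $G$ is a ReLU network of width $C$ and depth $\mathcal O(M)=\mathcal O(L)$.

**Stage 4: The error.** Let $\rho_0$ be Yarotsky's network for $f$, and put $g(z)=\rho_0(G(z)/M)$. For $x\notin\Omega$ we have $g(\Phi(x))=\rho_0(y(x)/M)$, with $y(x)/M\in I$. Hence
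$$|f(x)-g(\Phi(x))|\le\omega_f\big(\sqrt d/(2M)\big)+\|f-\rho_0\|_{L^\infty(I)}\le C\omega_f(L^{-2/d}).\qquad\square$$

The decoder does not depend on $\delta$ and is bounded on $\Gamma[0,M]^d$. Taking $\delta$ small therefore gives the same rate in $L^p$ for $p<\infty$.

### D.2. Proof of Proposition 3.5

The cube is covered by at most $2^{NK}$ convex sets on which $\Phi$ is affine. One of them, $P$, has volume at least $2^{-NK}$. Since $\Phi$ has only $d-1$ outputs, it is constant on the chords of $P$ parallel to some direction.

On a chord of length $\ell$, the function $2d(f-g\circ\Phi)$ is a monic quadratic in arc length. By scaling, its $L^1$ norm there is at least $c\ell^3$. Integrate over the projection of $P$, whose $(d-1)$-volume is at most $C$. Hölder's inequality gives
$$\|f-g\circ\Phi\|_{L^1(I)}\ge c\int\ell^3\ge c'\Big(\int\ell\Big)^3=c'\operatorname{vol}(P)^3\ge c'\,8^{-NK}.\qquad\square$$

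## E. Proof of Proposition 3.3

Consider a procedure that, given $\theta\in\mathbb R^W$, queries the signs at $\theta$ of polynomials from a finite family, in finitely many rounds. The polynomials queried in each round are determined by the earlier answers. Its *outcome* is the full record of queries and answers.

**Lemma E.1.** *Suppose all degrees are at most $\Delta$, where $\Delta\ge1$. Let $\Sigma$ be the number of sets of at most $W$ polynomials that are all queried at one common $\theta$. Then there are at most $\Sigma\,(8\Delta)^W$ outcomes.*

The proof is postponed to E.2. With a single round, the lemma shows that $kW$ polynomials in $W$ variables have at most $(8ek\Delta)^W$ sign patterns for $k\ge1$.

### E.1. Proof Given Lemma E.1

Put $J=2K+1$, and let $\theta\in\mathbb R^W$ list the parameters, so $W\le2N^2J$. Split the simple sets into at most $C_0T$ nonempty polytopes. Constants may now depend on $C_0$. An *activation pattern* records which preactivations are strictly positive.

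**Step 1: Removing the quantifier.** Take a finite list of affine functions on $\mathbb R^{2d}$ that includes the defining functions of a compact polytope $Z$. We claim that the signs of the minors of its augmented coefficient matrix determine all sign vectors that the list takes on $Z$.

Call a point a *candidate* if $2d$ of the functions with independent linear parts vanish there. By Cramer's rule, the signs of the minors determine which choices give candidates, and the sign of every function at each candidate.

Given a sign vector compatible with the inequalities of $Z$, relax its strict inequalities to weak ones. The resulting set is a compact polytope, so it is the convex hull of the candidates it contains. The sign vector occurs exactly when this polytope contains a candidate and each function required to be nonzero is nonzero at one of its candidates. For sufficiency, take their average. This proves the claim.

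**Step 2: The procedure.** In round $l=1,\dots,J$, consider each polytope $Z$ and each activation pattern $\pi$ of layers $1,\dots,l-1$ that occurs at a pair $(x,y)\in Z$. Freeze the activations according to $\pi$, and list these affine functions of $(x,y)$:

- the defining functions of $Z$;
- the preactivations of layers $1,\dots,l$, at $x$ and at $y$;
- for each neuron of layer $l$, the difference of its preactivations at $x$ and $y$.

Query all minors of this list. They are polynomials in $\theta$ of degree at most $\Delta=(2d+1)J$.

By Step 1, the answers determine the sign vectors of the list on $Z$. Those that agree with $\pi$ are the true sign vectors of the pairs with pattern $\pi$. They determine the patterns needed in round $l+1$. They also determine whether $h_l$ collides on $Z$, since a neuron takes equal values exactly when its two preactivations are equal or both nonpositive. So the outcome determines the collision pattern.

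**Step 3: Polynomials queried together.** A queried polynomial is specified by a polytope, a round, the position of a minor, and the activation pattern of the whole network at some pair $(x,y)$. There are at most $CT(NJ)^{2d+2}$ choices for the first three. Hence
$$\Sigma\le1+\big(CT(NJ)^{2d+2}\big)^W\,\Sigma_0,$$
where $\Sigma_0$ counts the joint activation patterns at $2W$ inputs as both $\theta$ and the inputs vary.

Trivially $\Sigma_0\le2^{2NJW}$. For a second bound, proceed layer by layer, as in Bartlett et al. (2019), treating the inputs as additional variables. There are $V=(2d+1)W$ variables. Once the patterns of the earlier layers are fixed, the next layer contributes $2NW\le NV$ polynomials of degree at most $J+1$. The single-round case of the lemma gives
$$\Sigma_0\le\big(8eN(J+1)\big)^{VJ}.$$

**Step 4: Conclusion.** By Lemma E.1, the number $\Pi$ of collision patterns satisfies
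$$\log\Pi\le CWJ\min\{N,\log(NJ)\}+CW\log(TNJ).$$
The first term is $\mathcal O(D)$. For the second, use $W\le CD$ and
$$W\log(DNJ)\le CW\log(NJ)\le CWJ\min\{N,\log(NJ)\}\le C'D.$$
Thus $\log\Pi\le CD\log(eT/D)$. □

### E.2. Proof of Lemma E.1

Choose one point $\theta_\tau$ for each outcome $\tau$. For each polynomial $q$ in the family, choose $\epsilon_q>0$ smaller than all nonzero values $|q(\theta_\tau)|$. Choose these numbers so that no point satisfies $|q|=\epsilon_q$ for $W+1$ distinct polynomials. This is possible because a polynomial image of $\mathbb R^W$ in $\mathbb R^{W+1}$ has measure zero.

For an outcome $\tau$, define a closed set $P_\tau$ by imposing on each queried $q$ the condition
$$q\ge\epsilon_q,\qquad |q|\le\epsilon_q,\qquad\text{or}\qquad q\le-\epsilon_q,$$
according as its recorded sign is $+$, $0$ or $-$. This set contains $\theta_\tau$.

Choose a point of $P_\tau$ at which the set $\mathcal Q$ of queried polynomials with $|q|=\epsilon_q$ is as large as possible. Then $|\mathcal Q|\le W$. For $q\in\mathcal Q$, take the equation $q=\epsilon_q$ or $q=-\epsilon_q$ that holds at this point. Let $\mathcal C$ be the connected component of their common solution set that contains it.

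By maximality, all conditions for polynomials outside $\mathcal Q$ hold strictly on $\mathcal C\cap P_\tau$. This intersection is therefore both open and closed in $\mathcal C$, so it is all of $\mathcal C$.

Now $\tau$ can be recovered from three pieces of data:

- the set $\mathcal Q$;
- the equation and the recorded sign of each member of $\mathcal Q$;
- the component $\mathcal C$.

Indeed, replay the procedure. For $q\in\mathcal Q$ use the recorded sign. For any other queried $q$, compare its value at a point of $\mathcal C$ with $\pm\epsilon_q$.

There are at most $\Sigma$ choices of $\mathcal Q$ and four choices for each of its members. By Milnor's bound there are at most $(2\Delta)^W$ choices of $\mathcal C$. The product is at most $\Sigma(8\Delta)^W$. □
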